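# Round-optimal $n$-Block Broadcast Schedules in Constant Time per Block

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct round-optimal broadcast schedules in which any single send or receive block is found in $O(1)$ worst-case time, with $O(1)$ words of memory and no precomputation or communication. This settles a question of Träff (2023), whose schedules take $O(\log p)$ time and space per processor before the first block is sent. The task is to deliver $n$ indivisible blocks from a root to all of $p$ one-ported, fully bidirectional processors in the optimal $n-1+\lceil\log_2p\rceil$ rounds. The new schedules exist for every $p$ and use a directed, $\lceil\log_2p\rceil$-regular circulant graph, so they also serve for all-to-all broadcast and reduction. Time is counted on words of $\Theta(\log p)$ bits, with addition, subtraction, comparison, shift, Boolean and bit-scan instructions.

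Our circulant graph differs from the repeated-halving graph used before, and with these instructions a change is necessary. For $p=2^{q-1}+1$ and $n\ge q$, every round-optimal broadcast that cycles through the halving skips needs $\Omega(\log\log p/\log\log\log p)$ steps to find some block, even with rank-independent tables, when memory is polylogarithmic in $p$. With multiplication and division, we show that $O((\log\log p)^3)$ steps per block suffice on the halving graph, again without precomputation.

## 1 Introduction

This paper is about the local work a processor must do to take part in an optimal, pipelined broadcast.

There are $p$ processors, one of which, the root, holds $n$ indivisible blocks. In a communication round, a processor may send one block that it holds and, at the same time, receive one block from a possibly different partner. Let $q=\lceil\log_2p\rceil$. Some block cannot leave the root during the first $n-1$ rounds, and its number of holders at most doubles per round. Hence $n-1+q$ rounds are needed. The bound is attained by Johnsson and Ho [7] when $p$ is a power of two. For all $p$ it is attained by Kwon and Chwa [8], Bar-Noy, Kipnis and Schieber [2], Träff and Ripke [13] and Jia [6].

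The algorithm of [13] has a property that the other general solutions lack. In each round, every processor $r$ sends to $(r+s)\bmod p$ for one common *skip* $s$, and only $q$ skips occur. The pattern is therefore the same for every root, and broadcasts from all roots can share their messages. This gives algorithms for irregular all-to-all broadcast and, by reversal, for reduce-scatter [10, 12]. We require this circulant symmetry throughout.

The difficulty is then to decide which block travels on which edge. The cost of computing this *schedule* went from $O(p\log^2p)$ [13] to $O(\log^3p)$ [10] and then to $O(\log p)$ per processor [11]. The last bound is also that of the later version [12], and is the best we know of. All these papers use the *halving graph*, whose skips arise by repeatedly halving $p$ and rounding up. Logarithmic time is optimal for writing down all $q$ entries of a schedule, but it gives constant time per entry only in the amortized sense. Träff [11, Section 4] asks whether each block can be found in constant worst-case time, and which other $q$-regular circulant graphs can be used.

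We answer the first question affirmatively by exhibiting a new graph for the second. Its skips are $1,2,4,\ldots,2^{q-2}$ and one last skip that depends on $p$. Every schedule entry is given by a short formula in $p$, the processor and the round (Theorem 1). The schedules satisfy the correctness conditions of [11] and can be used in the collective algorithms of [11, 12]. For all-to-all broadcast, this removes schedule tables of $\Theta(p\log p)$ entries from each processor.

We then return to the halving graph. For $p=2^{q-1}+1$ and $n\ge q$, constant time per block is impossible there with $\mathrm{AC}^0$ instructions and polylogarithmic memory, whichever schedule is chosen (Theorem 2). With multiplication and division, a single block can nevertheless be found in $O((\log\log p)^3)$ steps (Theorem 3).

## 2 Algorithms

We first recall what makes a schedule correct and restate the conditions in terms of colors. We then define the graph, the receive schedule and the send schedule.

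Processors are numbered $0,\ldots,p-1$, their numbers are taken modulo $p$, and the root is $0$. The cases $p\le2$ are trivial, so let $p\ge3$. We write $[k]=\{0,\ldots,k-1\}$.

A word has $\Theta(\log p)$ bits, and block numbers are assumed to fit in a word. The *basic instructions* are addition, subtraction, comparison, shifts, bitwise Boolean operations, and finding the lowest or highest 1-bit of a word. For an integer $y\ge0$, the following take $O(1)$ basic instructions:

- $\operatorname{len}(y)$, the least $m\ge 0$ with $y<2^m$;
- $\operatorname{low}_k(y)$, the least position $\ge k$ at which $y$ has a 1-bit, or $\infty$ if there is none.

In particular, $q=\operatorname{len}(p-1)$ is available in constant time.

### 2.1 Broadcast and all-to-all broadcast using schedules

Fix skips $s_0,\ldots,s_{q-1}$. A schedule assigns to each processor $r$ and each $k\in[q]$ two integers $\mathtt{sendblock}[k]_r$ and $\mathtt{recvblock}[k]_r$. Following [11], it is *correct* if each $r\ne0$ has a *baseblock* $b_r\in[q]$ and the following hold.

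1. The root has $\mathtt{sendblock}[k]_0=k$.
2. For all $r$, $\mathtt{sendblock}[k]_r=\mathtt{recvblock}[k]_{r+s_k}$.
3. For $r\neq0$, the $q$ values $\mathtt{recvblock}[k]_r$ are $(\{-1,\ldots,-q\}\setminus\{b_r-q\})\cup\{b_r\}$.
4. For $r\ne0$, $\mathtt{sendblock}[k]_r$ is either $b_r-q$ or $\mathtt{recvblock}[j]_r$ for some $j<k$.

To broadcast $n$ blocks, let $x=(1-n)\bmod q$ and $N=x+n-1$, a multiple of $q$. Rounds are numbered $x,\ldots,N+q-1$. In round $aq+k$, which is round $k$ of *phase* $a$, processor $r$ sends number $aq+\mathtt{sendblock}[k]_r$ to $r+s_k$. It receives number $aq+\mathtt{recvblock}[k]_r$ from $r-s_k$. A number $v$ stands for nothing if $v<x$, and for block $\min(v,N)-x$ otherwise. Messages to the root are dropped.

**Lemma 1** (Träff [11]). *With a correct schedule, every non-root processor receives every block exactly once in these $n-1+q$ rounds.*

*Proof.* Imagine the procedure running from round $0$. The root sends number $i$ in round $i$. By Conditions 3 and 4, any other processor sends only negative numbers and numbers it received earlier. So no number above $i$ is sent in round $i$, and the rounds before $x$ carry nothing. By Condition 3, the non-negative numbers that $r$ receives in phases $0,\ldots,N/q$ are $0,\ldots,N-1$ and $N+b_r$, each once. ∎

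For all-to-all broadcast, the $p$ broadcasts run side by side, with processor $r$ playing the role of $r-j$ in the broadcast from root $j$. All blocks that $r$ sends in a round have the same destination and form one message. Reversing the rounds gives reduction and reduce-scatter for associative, commutative operators [12].

It is convenient to describe a phase by $q+1$ *colors*. A color $c<q$ stands for the block that left the root in round $c$ of the previous phase. Color $q$ stands for any block that leaves the root in the current phase. The index $q$ plays a similar role in the receive schedule computation of [11].

A *coloring* gives each processor a base color $b_r$, with $b_0=q$ and $b_r\in[q]$ for $r\ne0$, and a color $c_k(r)$ that it receives in round $k\in[q]$. Before round $k$, processor $r$ *holds* the colors
$$A_k(r)=\{b_r,c_0(r),\ldots,c_{k-1}(r)\}.$$
The coloring is *proper* if, for all $r$ and $k$:

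- **(C1)** $A_q(r)=[q+1]$.
- **(C2)** $c_k(r)\in A_k(r-s_k)$.
- **(C3)** $c_k(s_k)=q$ and $b_{s_k}=k$. If $c_k(r)=q$ and $r\ne s_k$, then $b_r=b_{r-s_k}$.

**Lemma 2.** *Given a proper coloring, let $\mathtt{recvblock}[k]_r$ be $b_r$ if $c_k(r)=q$ and $c_k(r)-q$ otherwise. Define $\mathtt{sendblock}$ by Condition 2. This schedule is correct.*

*Proof.* Condition 1 follows from (C3), and Condition 3 from (C1). For Condition 4, let $r\neq 0$ and $c=c_k(r+s_k)$. By (C2), $c\in A_k(r)$.

If $c<q$, then $r$ sends $c-q$, and $c$ is either $b_r$ or some $c_j(r)$ with $j<k$. If $c=q$, then $r$ sends $b_{r+s_k}$, which is $b_r$ by (C3). Since $b_r\ne q$, we have $c_j(r)=q$ for some $j<k$, and so $\mathtt{recvblock}[j]_r=b_r$. ∎

### 2.2 The communication pattern

The simplest candidate is the dissemination pattern $s_k=2^k$ of [3, 5]. It does not work for all $p$.

**Observation 1.** *For $p=2^{q-1}+1$ with $q\ge3$, the skips $s_k=2^k$ admit no correct schedule.*

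*Proof.* Run a correct schedule from round $0$. Number $q-1$ leaves the root only once, in round $q-1$, and goes to processor $p-1$. It must reach all $2^{q-1}$ non-root processors by the end of the next phase. In round $0$ of that phase, processor $p-1$ sends to the root. The number of non-root holders must therefore double in each of the other $q-1$ rounds. So none of the processors $-1+2a$ with $0\le a<2^{q-1}$ may be the root. This fails for $a=2^{q-2}+1$. ∎

Changing only the last skip is enough. For the rest of Section 2, let
$$H=2^{q-2},\qquad \sigma=\min\left(2H,\left\lfloor\frac{p+H}{2}\right\rfloor\right),\qquad s_k=2^k\ \ (0\le k\le q-2),\qquad s_{q-1}=\sigma .$$
Note that $2H<p\le4H$.

**Observation 2.** *If $p\ge3H$, then $\sigma=2H$ and $H\le p-\sigma\le2H$. If $p<3H$, then $H/2\le\sigma-H\le p-\sigma\le H$. In both cases, $H<\sigma\le2H$ and $H/2\le\sigma-H\le p-\sigma\le\sigma$.*

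Indeed, if $p<3H$ then $H$ is even, and $\sigma-H$ and $p-\sigma$ are the floor and the ceiling of $(p-H)/2$. The $q$ skips are thus distinct and lie between $1$ and $p-1$, so the circulant graph is $q$-regular.

We cut the processors into two *runs*. The first is $0,\ldots,\sigma-1$ and has *run color* $q$. The second is $\sigma,\ldots,p-1$ and has run color $q-1$. For a processor $r$ we use the following notation:

- $\gamma$ is the color of its run;
- $o$ is its *offset* in its run, that is, $r$ or $r-\sigma$;
- $L$ is the length of the other run, and $y=L+o$;
- $z=\operatorname{low}_{\operatorname{len}(o)}(y)$.

Thus $y$ is the offset that $r$ would have if the other run continued around the ring. Define
$$\operatorname{lead}_k(r)=\min(\operatorname{low}_k(o),\gamma),\qquad b_r=\operatorname{lead}_0(r).$$
Since $o<2H$, a finite $\operatorname{low}_k(o)$ is at most $q-2$. The minimum therefore only replaces $\infty$ by the run color.

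We call $r$ a *debtor* if $z<q-2$. It will turn out that a debtor misses the color $z$ during the first $q-2$ rounds.

**Lemma 3.** *Every debtor has $o<H/2$ and $y<2H$. If $p\ge3H$, the second run contains no debtor. If $p<3H$, a processor of the first run is a debtor exactly when $y<H$, and a processor of the second run exactly when $y<2H$.*

*Proof.* A debtor has $\operatorname{len}(o)\le z\le q-3$, so $o<H/2$.

Suppose $L\le Y\le y$ for a multiple $Y$ of $H$. Then $y\bmod H\le y-Y\le o<2^{\operatorname{len}(o)}$. So $y$ has no 1-bit in positions $\operatorname{len}(o),\ldots,q-3$, and $r$ is not a debtor. Taking $Y=2H$ shows that debtors have $y<2H$. For $p\ge 3H$ this excludes the second run, where $L=2H$.

Let $p<3H$. Take $Y=H$ for the first run and $Y=2H$ for the second. Observation 2 gives $Y-H/2\le L\le Y$. If $y\ge Y$, then $r$ is not a debtor, as just shown. If $y<Y$, then $o<H/2$ and bit $q-3$ of $y$ is set, so $r$ is a debtor. ∎

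### 2.3 The receive schedule

When $p$ is a power of two, a processor sends in round $k$ the block named by its lowest 1-bit at or above position $k$ (see [7] and [11, Section 2.4]). We apply this rule to offsets: processor $u$ sends color $\operatorname{lead}_k(u)$, also across the boundary between the runs. The main point is that each processor then misses at most one color of $[q-2]$, however many of its messages cross a boundary. The skip $\sigma$ is chosen so that one of the last two rounds can supply this color.

**Algorithm 1.** The color $c_k(r)$ that processor $r$ receives in round $k$.

```
function COLOR(r, k)
    if r < σ then (o, L) ← (r, p − σ) else (o, L) ← (r − σ, σ)
    y ← L + o
    z ← low_{len(o)}(y)
    debtor ← (z < q − 2)
    if k ≤ q − 2 then
        if k = q − 2 and r ≥ σ and debtor then return z
        return lead_k((r − 2^k) mod p)
    if r ≥ σ then return q                  ▷ from here on, k = q − 1
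    if debtor then return z
    if o ≥ H or y ≥ 2H then return q − 1
    return q − 2
```

**Table 1.** The coloring for $p=17$ and $q=5$, with skips $1,2,4,8,12$. The debtors are $0,1,2,12,13,14,15$, and their colors $z$ are in bold.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $b_r$ | 5 | 0 | 1 | 0 | 2 | 0 | 1 | 0 | 3 | 0 | 1 | 0 | 4 | 0 | 1 | 0 | 2 |
| $c_0$ | 2 | 5 | 0 | 1 | 0 | 2 | 0 | 1 | 0 | 3 | 0 | 1 | 0 | 4 | 0 | 1 | 0 |
| $c_1$ | 1 | 2 | 5 | 5 | 1 | 1 | 2 | 2 | 1 | 1 | 3 | 3 | 1 | 1 | 4 | 4 | 1 |
| $c_2$ | 4 | 4 | 4 | 2 | 5 | 5 | 5 | 5 | 2 | 2 | 2 | 2 | 3 | 3 | 3 | 3 | 4 |
| $c_3$ | 3 | 3 | 3 | 4 | 4 | 4 | 4 | 4 | 5 | 5 | 5 | 5 | **2** | **2** | **2** | **2** | 3 |
| $c_4$ | **0** | **1** | **2** | 3 | 3 | 3 | 3 | 3 | 4 | 4 | 4 | 4 | 5 | 5 | 5 | 5 | 5 |

The analysis rests on a telescoping identity.

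**Lemma 4.** *Let $0\le m<h$ and $w\ge2^{h-1}$. Then, as multisets,*
$$\{\operatorname{low}_m(w)\}\cup\{\operatorname{low}_k(w-2^k):m\le k<h\}=\{m,\ldots,h-1\}\cup\{\operatorname{low}_h(w)\}.$$

*Proof.* Let $m\le k<h$. If bit $k$ of $w$ is set, then $\operatorname{low}_k(w)=k$ and $\operatorname{low}_k(w-2^k)=\operatorname{low}_{k+1}(w)$. If it is not set, the two values are interchanged. In both cases
$$\{\operatorname{low}_k(w),\operatorname{low}_k(w-2^k)\}=\{k,\operatorname{low}_{k+1}(w)\}.$$
Apply this for $k=m,\ldots,h-1$ in turn. ∎

**Proposition 1.** *For every processor $r$ and every $k\le q-2$, we have $\operatorname{lead}_k(r)\in A_k(r)$. Moreover,*
$$A_{q-2}(r)=\begin{cases}[q-2]\cup\{\operatorname{lead}_{q-2}(r)\}&\text{if $r$ is not a debtor,}\\ ([q-2]\setminus\{z\})\cup\{\gamma,\,q-2\}&\text{if $r$ is a debtor and } y\ge H,\\ ([q-2]\setminus\{z\})\cup\{q,\,q-1\}&\text{if $r$ is a debtor and } y<H.\end{cases}$$

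*Proof.* Let $m=\min(\operatorname{len}(o),q-2)$. In a round $k<m$, the sender lies in the same run as $r$, at offset $o-2^k$. Lemma 4 with $w=o$, starting from index $0$, gives
$$A_k(r)=[k]\cup\{\operatorname{lead}_k(r)\}\qquad(0\le k\le m).$$
If $m=q-2$, then $r$ is not a debtor and we are done.

Otherwise $m=\operatorname{len}(o)$ and $A_m(r)=[m]\cup\{\gamma\}$. Since $\operatorname{lead}_k(r)=\gamma$ for $k\ge m$, the first claim follows.

For $m\le k<q-2$ we have $o<2^k\le H/2\le L$. The sender in round $k$ therefore lies in the other run, at offset $y-2^k$. By Lemma 4 with $w=y$, the colors received in these rounds are
$$\bigl(\{m,\ldots,q-3\}\cup\{\operatorname{low}_{q-2}(y)\}\bigr)\setminus\{z\},$$
where $\infty$ is read as the color of the other run.

If $r$ is not a debtor, then $z=\operatorname{low}_{q-2}(y)$, and this set is $\{m,\ldots,q-3\}$. If $r$ is a debtor, then $y<2H$ by Lemma 3. So $\operatorname{low}_{q-2}(y)$ is $q-2$ when $y\ge H$ and $\infty$ when $y<H$. ∎

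**Proposition 2.** *The coloring of Algorithm 1 is proper.*

*Proof.* By Proposition 1, (C2) holds whenever the algorithm returns the value $\operatorname{lead}_k$ of the sender. Also, each processor lacks exactly two colors before round $q-2$.

The table below divides the processors into seven cases. The column "Lacks" is read from Proposition 1 and Lemma 3. Cases 4 and 7 occur only for $p<3H$, and every processor in Case 4 is a debtor. Case 3 contains debtors only for $p\ge3H$. The remaining cases contain none.

| Case | Run | Condition | Lacks | Sender in round $q-2$ | $c_{q-2}(r)$ | $c_{q-1}(r)$ |
|---|---|---|---|---|---|---|
| 1 | first | $o\ge H$ | $q,\ q-1$ | first run, offset $<H$ | $q$ | $q-1$ |
| 2 | first | $o<H,\ y\ge2H$ | $q-2,\ q-1$ | second run, offset $\ge H$ | $q-2$ | $q-1$ |
| 3 | first | $o<H\le y<2H$ | $q-1$, and $q-2$ (debtor: $z$) | second run, offset $<H$ | $q-1$ | $q-2$ (debtor: $z$) |
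| 4 | first | $y<H$ | $q-2,\ z$ | first run, offset $\ge H$ | $q-2$ | $z$ |
| 5 | second | $o\ge H$ | $q-1,\ q$ | second run, offset $<H$ | $q-1$ | $q$ |
| 6 | second | $o<H$, not a debtor | $q-2,\ q$ | first run, offset $\ge H$ | $q-2$ | $q$ |
| 7 | second | debtor | $z,\ q$ | first run, offset $\ge H/2$ | $z$ | $q$ |

The senders in round $q-2$ are located as follows.

- In Cases 1 and 5, the sender has offset $o-H$ in the same run.
- In Cases 2 and 3, it has offset $y-H$ in the second run.
- In Case 4, it is processor $p+o-H=\sigma+y-H$. This exceeds $H$ because $p>2H$, and is below $\sigma$ because $y<H$.
- In Cases 6 and 7, it is processor $y-H<\sigma$. In Case 6 we have $y\ge2H$, either by Lemma 3 or because $\sigma=2H$. In Case 7 we have $y-H\ge\sigma-H\ge H/2$.

The last two columns now follow from Algorithm 1. They are the two lacking colors, which proves (C1).

For (C2), we record four facts. The first follows from Lemma 3 and Proposition 1, and the others from the table.

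- (a) Before round $q-2$, every processor with offset at least $H/2$ holds all of $[q-2]$.
- (b) After round $q-2$, every processor of the first run holds $q$.
- (c) After round $q-2$, every processor of the second run holds $q-1$.
- (d) After round $q-2$, every processor $u\ge H$ holds $q-2$.

Fact (a) settles round $q-2$ in Case 7. In round $q-1$, a processor of the second run receives from processor $o<p-\sigma\le\sigma$, and (b) applies. A processor of the first run receives from processor $y$:

- In Case 1, $y\ge p-\sigma+H\ge\sigma$. In Case 2, $y\ge2H\ge\sigma$. So (c) applies.
- In Case 3 for a non-debtor, $y\ge H$ and (d) applies.
- In Case 3 for a debtor, $H\le y<2H=\sigma$. In Case 4, $H/2\le y<H$. So (a) applies.

Finally we check (C3). Each processor $s_k$ has base color $k$ and receives color $q$ in round $k$. By (C1), the root never receives color $q$, and any other processor receives it once. A processor $r\neq0$ of the first run receives it in round $k=\operatorname{len}(r)-1$, from $r-2^k$. This sender has the same lowest 1-bit as $r$ unless $r=2^k$. A processor $\sigma+o$ receives it from processor $o$, which has the same base color unless $o=0$. ∎

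### 2.4 The send schedule

In [11] the send schedule needs an algorithm of its own, because looking up one receive block of a neighbor costs $O(\log p)$ steps. Here the lookup takes constant time, so Condition 2 can be used directly.

**Algorithm 2.** One entry of the receive or send schedule.

```
function RECVBLOCK(r, k)
    c ← COLOR(r, k)
    if c = q then return lead_0(r) else return c − q

function SENDBLOCK(r, k)
    return RECVBLOCK((r + s_k) mod p, k)
```

We have arrived at the main result.

**Theorem 1.** *For every $p\ge3$, Algorithm 2 defines a correct schedule on the $q$-regular circulant graph with skips $1,2,\ldots,2^{q-2},\sigma$. Given only $p$, $r$ and $k$, each of $s_k$, $\mathtt{recvblock}[k]_r$ and $\mathtt{sendblock}[k]_r$ is computed with $O(1)$ basic instructions and $O(1)$ words of memory in the worst case.*

*Proof.* Correctness follows from Proposition 2 and Lemma 2. The values $q$, $H$, $\sigma$ and $s_k$ take $O(1)$ basic instructions. Algorithms 1 and 2 have no loops or recursion, and each reduction modulo $p$ is one conditional addition or subtraction. ∎

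By Lemma 1, any number $n$ of blocks is therefore broadcast in $n-1+q$ rounds with constant scheduling work in every round, the first included. The only other arithmetic is the single remainder that determines the starting round $x$. All-to-all broadcast and reduce-scatter need constant scheduling work per root and round, and store no schedule.

## 3 The Halving Graph

In this section $s_k=\lceil p/2^{q-k}\rceil$ for $0\le k\le q$. For $k<q$ these are the skips used in [10, 11, 12, 13], and $s_q=p$.

### 3.1 A lower bound

An $\mathrm{AC}^0$ instruction is a word operation computable by constant-depth circuits of unbounded fan-in and of size polynomial in the word length. All basic instructions are of this kind. We use the standard simulation of such programs by circuits (compare [1]), together with the following consequence of Håstad's switching lemma [4].

**Lemma 5** (Linial, Mansour and Nisan [9, Main Lemma]). *If $g:\{0,1\}^h\to\{-1,1\}$ is computed by an unbounded fan-in AND/OR circuit of depth $d$ and size $M$, then for every positive integer $\tau$ its Fourier coefficients satisfy*
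$$\sum_{|S|>\tau}\hat g(S)^2\le2M\,2^{-\tau^{1/d}/20}.$$

The bound below applies to every round-optimal broadcast with the given communication pattern, whether or not it comes from a periodic schedule.

**Theorem 2.** *Let $p=2^{q-1}+1$ and $n\ge q$. Consider any broadcast of $n$ blocks in rounds $0,\ldots,n+q-2$ in which, for some fixed $x$, round $i$ uses only the halving skip $s_{(i+x)\bmod q}$. Suppose a program with $\mathrm{AC}^0$ instructions and $(\log p)^{O(1)}$ words of memory returns, given $r$ and $i$, the block (if any) that $r$ receives in round $i$. Then it takes $\Omega(\log\log p/\log\log\log p)$ steps in the worst case. This holds even if its memory is preloaded with arbitrary data independent of $r$.*

*Proof.* Assume $q\ge6$, and let $h=\lfloor q/2\rfloor$ and $j=q-h$. Then $h<2^{j-1}$. Here $s_k=2^{k-1}+1$ for $k\ge1$.

A block needs $q$ rounds to reach all processors, so it must first leave the root no later than round $n-1$. Hence the root sends a new block in each of the rounds $0,\ldots,n-1$. Choose a round $i\le q-1\le n-1$ that uses skip $s_j$. Call the $n-i$ blocks first sent in round $i$ or later *late*.

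Only $n-i-1$ rounds follow round $i+q-1$. So by the end of that round, every processor holds a late block. Let $U$ be the set of processors, the root included, that hold a late block after round $i+h-1$. The number of such processors at most doubles per round, and therefore
$$|U|\ge p/2^{q-h}>2^{h-1}.$$

Rounds $i,\ldots,i+h-1$ use the skips $s_j,\ldots,s_{q-1}$. Every member of $U$ is a sum of a subset of them, and so has the form
$$2^{j-1}X+|X|,\qquad 0\le X<2^h,$$
where $|X|$ is the number of 1-bits of $X$. Since $h<2^{j-1}$, the numbers $2^{j-1}X+w$ with $0\le w\le h$ are distinct and less than $p$. Thus $2^{j-1}X+w\in U$ implies $w=|X|$, and such a $w$ exists for more than half of all $X$.

Let $C_1(X)$ state that $2^{j-1}X+w\in U$ for some odd $w\le h$, and let $C_0(X)$ state the same for even $w$. Then $C_1$ holds only for $X$ of odd parity, and $C_0$ only for $X$ of even parity. One of them holds for more than a quarter of all $X$. Hence $C_1$ or $\neg C_0$ agrees with parity on more than three quarters of the inputs. Call this function $g$, with values in $\{-1,1\}$. Its top Fourier coefficient has absolute value above $1/2$.

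Let the program take at most $T$ steps. We may assume $1\le T\le q$. Its state has $q^{O(1)}$ bits. One step, including branching and indirect addressing, is thus a circuit of constant depth and size $q^{O(1)}$.

A non-root processor is in $U$ exactly if, in one of the rounds $i,\ldots,i+h-1$, it receives one of the $h$ blocks first sent in those rounds. So $g$ is computed from $h(h+1)$ parallel runs of the program, by a circuit of depth $d=O(T)$ and size $M=q^{O(1)}$. Lemma 5 with $\tau=h-1$ gives
$$(h-1)^{1/d}\le20\log_2(8M)=O(\log q).$$
Therefore $T=\Omega(\log q/\log\log q)$. ∎

### 3.2 A schedule

We next describe a proper coloring of the halving graph whose entries can be evaluated one at a time. It has the baseblocks of [11], but its other entries may differ.

The skips increase strictly from $s_0=1$ and $s_1=2$, and $s_k>2^{k-1}$. Let $d_k=2s_k-s_{k+1}\in\{0,1\}$, so that $d_0=0$. For $i\le f$, put $S(i,f)=\sum_{l=i}^{f-1}s_l$ and $\Delta(i,f)=\sum_{l=i}^{f-1}d_l$. Then
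$$s_f-s_i=S(i,f)-\Delta(i,f).\tag{1}$$

The *digits* of $r$ are the indices in its canonical skip sequence [11]: for $k=q-1,\ldots,0$, take $k$ and subtract $s_k$ whenever what remains of $r$ is at least $s_k$. This greedy rule and $s_{k+1}\le 2s_k$ give the following.

**Observation 3.**

- *(a) The skips of the digits of $r$ below $k$ sum to less than $s_k$.*
- *(b) Let $f$ be a digit of $r$, and let $a$ be the sum of the skips of the larger digits. For $0\le w<s_f$, the digits of $a+w$ are those larger digits together with the digits of $w$.*
- *(c) If $S(i,f)\le w<s_f$, the digits of $w$ are $i,\ldots,f-1$ together with the digits of $w-S(i,f)$.*

For a processor $r$ and $0\le k\le q$, define four *parameters*:

- $e$ is the largest digit below $k$, or $-1$ if there is none;
- $f$ is the smallest digit that is at least $k$, or $q$ if there is none;
- $o$ is the sum of the skips of the digits below $k$;
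- $t=f$ if $e=-1$, and otherwise $t$ is the least index with $e<t\le f$ and $\Delta(t,f)<o$.

Let $\varepsilon_e$ be $0$ for $e=-1$ and $1$ otherwise. By the choice of $t$,
$$k<t\quad\Longrightarrow\quad o-\Delta(t,f)=\varepsilon_e.\tag{2}$$

We define sets $A_k(r)$, and auxiliary sets $B(t,e,k)$ for $-1\le e<k\le t\le q$, by a joint recursion on $k$. With the parameters of $(r,k)$, let
$$A_k(r)=\{f\}\cup\begin{cases}B(t,e,k)&\text{if }k<t,\\ [k]&\text{if }k\ge t.\end{cases}$$
Let $B(t,e,e+1)=[e+1]$. For $e<k<t$, put
$$v_k=s_t+\varepsilon_e-s_k .$$
Obtain $B(t,e,k+1)$ from $B(t,e,k)$ by adding the largest color of $A_k(v_k)\cap[t]$ that it does not yet contain.

Two special cases will be used repeatedly. If $k$ is a digit of $r$, then $A_k(r)=[k+1]$. If $k-1$ is a digit of $r$, then $A_k(r)=\{f\}\cup[k]$.

**Lemma 6.** *The recursion always finds a color to add. Thus $B(t,e,k)$ is a $k$-element subset of $[t]$, and $A_k(r)$ has $k+1$ elements, the largest being $f$.*

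*Proof.* We use induction on $k$. Since $\varepsilon_e<s_k$, we have $0\le v_k<s_t$. If $v_k\ge s_k$, then $v_k$ has a digit in $\{k,\ldots,t-1\}$. So $A_k(v_k)$ is a subset of $[t]$ with $k+1$ elements, and one of them is new.

For $k\le t-2$ we do have $v_k\ge s_k$, because $s_{k+2}\ge2s_{k+1}-1>2s_k$. For $k=t-1$ we have $v_k=s_k+\varepsilon_e-d_k$. This leaves one *exceptional case*: $k=t-1$, $e=-1$ and $d_k=1$.

In that case $k\ge1$, and $v_k=s_k-1$ has digit $k-1$. Hence $[k]\subseteq A_k(v_k)$. The preceding step used
$$v_{k-1}=s_k+(s_k-1-s_{k-1}),\qquad\text{where } 0\le s_k-1-s_{k-1}<s_{k-1}.$$
This number has digit $k$ but not digit $k-1$, so $k\in A_{k-1}(v_{k-1})$. As $k$ is the largest color in $[t]$, it belongs to $B(t,e,k)$. Therefore $B(t,e,k)$ misses a color of $[k]$, and that color is added. ∎

**Proposition 3.** *The sets $A_k(r)$ are the held colors of a proper coloring of the halving graph.*

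*Proof.* For $r\neq 0$, the only element $b_r$ of $A_0(r)$ is the smallest digit of $r$, and $b_0=q$. Also $A_q(r)=[q+1]$. We show that $A_{k+1}(r)$ extends $A_k(r)$ by a color of $A_k(r-s_k)$.

Suppose $k$ is a digit of $r$, and let $f'$ be the next larger digit, or $q$ if there is none. Then $A_k(r)=[k+1]$, and the new color is $f'$. By Observation 3(b), the sender has the digits of $r$ without $k$, so it holds $f'$.

Suppose $k$ is not a digit of $r$. Then $(r,k)$ and $(r,k+1)$ have the same parameters, and $k<f$. Let $w=s_f+o-s_k$, so that $0\le w<s_f$. Below $f$, the sender has the digits of $w$. This follows from Observation 3(b) if $f<q$, and for $f=q$ the sender is $w$ itself.

- If $k\ge t$, the new color is $k$. Here $t<f$, so $e\ge0$ and $\Delta(k,f)\le\Delta(t,f)<o$. By (1), $w\ge S(k,f)$. So $k$ is a digit of the sender, which therefore holds color $k$.
- If $k<t$, the new color is the one added to $B(t,e,k)$. This includes $k+1=t$, since $B(t,e,t)=[t]$. By (1) and (2), $w=S(t,f)+v_k$. So below $t$, the sender has the digits of $v_k$. If $v_k\ge s_k$, the sender and $v_k$ have the same parameters at $k$ and hold the same colors. In the exceptional case, the sender has digit $k-1$ and holds $[k]$, which contains the new color.

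This proves (C1) and (C2). Processor $r\ne0$ receives color $q$ in the round of its largest digit, from the processor that has its remaining digits. This gives (C3). ∎

### 3.3 Computing a single block

We now allow multiplication and division as well. Subsets of $[q+1]$ are stored as bit vectors and identified with integers. Let $K=\lceil\log_2q\rceil+1$ and $P=p-1$.

We have $s_k=1+\lfloor P/2^{q-k}\rfloor$, and $1-d_k$ is bit $q-1-k$ of $P$. The 1-bits of a word can be counted in $O(K)$ steps by the usual pairwise addition of fields. So any $\Delta(i,f)$ takes $O(K)$ steps.

**Lemma 7.** *The sum $F(D)=\sum_{k\in D}s_k$ for a set $D\subseteq[q]$, and the set of digits of a processor $r$, can each be computed in $O(K)$ steps.*

*Proof.* Split $D$ into $2K$ sets $D_a$ according to the residue $a$ of $k$ modulo $2K$. For fixed $a$, let $P^+$ keep the bits of $P$ in positions congruent to $q-a,\ldots,q-a+K-1$ modulo $2K$, and let $P^-=P-P^+$. The masks are shifts of two periodic masks, which are built once by doubling.

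Let $k\in D_a$. The fractional part of $P^+/2^{q-k}$ is less than $2^{-K}$. The integer part of $P^-/2^{q-k}$ is a multiple of $2^K$. The two integer parts add up to $\lfloor P/2^{q-k}\rfloor$. Since $D_a$ has fewer than $2^K$ elements,
$$\sum_{k\in D_a}\left\lfloor \frac{P}{2^{q-k}}\right\rfloor=\left\lfloor\frac{D_aP^+}{2^q}\right\rfloor+2^K\left\lfloor\frac{D_aP^-}{2^{q+K}}\right\rfloor .$$
Summing over $a$ and adding the number of elements of $D$ gives $F(D)$.

The digit set of $r$ is the largest integer $D<2^q$ with $F(D)\le r$, and it satisfies $F(D)=r$. Let $R=r2^q/p$. From $0\le F(D)-pD/2^q<q$ and $2^q/p<2$, we get $R-2^K<D\le R$.

Let $D'=2^K\lfloor R/2^K\rfloor$. Clearing the lowest $K$ bits of $D$ leaves either $D'$ or $D'-2^K$, and it leaves $D'$ exactly when $F(D')\le r$. The lowest $K$ bits are then found by $K$ greedy steps. ∎

**Theorem 3.** *For every $p\ge3$, the halving graph has a correct schedule in which any send or receive entry is computed from $p$, $r$ and $k$ in $O((\log\log p)^3)$ steps, using basic instructions, multiplication and division, and no precomputation.*

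*Proof.* By Proposition 3 and Lemma 2, it suffices to compute any set $A_k(r)$ in $O(K^3)$ steps. Lemma 7 gives $e$, $f$ and $o$, and binary search gives $t$ in $O(K^2)$ steps. It remains to compute $B(t,e,k)$ for $k<t$.

First tabulate, by increasing $k$, the $O(K^3)$ sets $B(t,e,k)$ with $t\le K+2$. The recursion refers to $O(K^2)$ different pairs $(v_k,k)$. Outside the exceptional case, such a pair has parameter $f\le K+1$. Its parameters are then found in $O(K)$ steps, and $A_k(v_k)$ is read from the table. In the exceptional case, $A_k(v_k)\cap[t]=[k]$. The table thus costs $O(K^3)$ steps.

Now let $t>K+2$. For $e<k<t$ and $i=\max(k,K)$, we have $s_i>2^{K-1}\ge q\ge\Delta(i,t)$. By (1),
$$v_k\ge s_t-s_i\ge S(i+1,t),$$
so $i+1,\ldots,t-1$ are digits of $v_k$.

For $k\le K$, it follows that $K+1$ is a digit of $v_k$. So $A_k(v_k)$ is a subset of $[K+2]$ that can be read from the table. We can therefore run the recursion up to $k_0=\max(e+1,K+1)$ in $O(K^2)$ steps. The result is $B(t,e,k_0)=[k_0+1]\setminus\{z\}$ for one color $z\le k_0$.

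For $k_0\le k\le t-2$, the number $v_k$ has digit $k+1$. By (1), it has digit $k$ exactly when $\Delta(k,t)\le\varepsilon_e$. So while $\Delta(k,t)>\varepsilon_e$, the largest color of $A_k(v_k)$ is $k+1$, and this color is added. Once $\Delta(k,t)\le\varepsilon_e$, which then stays true, $A_k(v_k)=[k+1]$ and the one missing color of $[k+1]$ is added. Hence, for $k_0<k<t$,
$$B(t,e,k)=\begin{cases}[k+1]\setminus\{z\}&\text{if }\Delta(k-1,t)>\varepsilon_e,\\ [k]&\text{otherwise.}\end{cases}$$
This takes $O(K)$ further steps. ∎

## 4 Summary

Round-optimal $n$-block broadcast on a $\lceil\log_2p\rceil$-regular circulant graph needs no precomputed schedule. With the dissemination skips and one adjusted last skip, each send and receive block follows from a constant number of word operations, for every $p$. This answers the worst-case question of [11]. On the halving graph, constant time for all $p$ is impossible with the same instructions and polylogarithmic memory, while $O((\log\log p)^3)$ steps per block suffice with multiplication and division. The results are analytical, and we report no measurements.

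Theorem 2 does not cover multiplication or population count, and we leave open whether these give constant time on the halving graph. A full characterization of the skip sequences that admit correct schedules also remains open.
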